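# TWO-SIDED BOUNDS ON THE EXCESS KL OF ACTIVATION STEERING THROUGH A NORMALIZED READOUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An intervention before RMSNorm and a linear readout may be unable to produce the distribution that raises a token score at least KL cost. Recent work characterizes when it can. Otherwise, that work bounds the excess KL from below, with a constant that decays exponentially in the logit range and inversely in the vocabulary size. We determine the excess to any relative accuracy. For every readout rank and budget, we construct a semidefinite lower bound that is never smaller than the earlier one. Some intervention comes within a factor $1+\delta$ of this bound, at a score gain whose error vanishes with $\delta$. The bound uses $m^{O(M^2/\delta^4)}$ three-parameter programs, where $m$ is the vocabulary size and $M$ bounds the logit change allowed by the budget. A single two-parameter program competes with all interventions whose log-ratio to the target is at most $L$. For small costs it loses a factor $\exp(L^2/2+O(\log L))$, independent of vocabulary and width. We also show that the exponent $L^2/2$ is optimal and that some gain error is necessary unless P = NP, and that the power $M^2$ is optimal under the Exponential Time Hypothesis.

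## 1 INTRODUCTION

Activation steering edits a hidden state at inference time so that a language model favors some property of its output (Turner et al., 2023). An edit that makes digits more likely will generally also disturb the relative probabilities of other tokens. One would like to know how much of this disturbance the architecture forces.

Anonymous (2027) poses this question at a fixed context. Among all next-token laws that raise a score by $\Delta$, an exponential tilt has the least KL divergence $\mathcal I(\Delta)$ from the baseline. An intervention of norm at most $r$ before the final RMSNorm (Zhang & Sennrich, 2019) has a least cost $\mathcal K_r(\Delta)$, which may be larger. Theorem 1 of that paper shows that the two costs agree exactly when a range condition, a normalization condition, and a budget condition hold. It also gives

$$\mathcal K_r(\Delta)-\mathcal I(\Delta)\ge c_\lambda d_\lambda^2. \tag{1}$$

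Here $d_\lambda$ is the Euclidean distance from the target logits to the reachable logits, and $2c_\lambda$ is a lower bound on every token probability. As its authors note, (1) establishes that the excess is positive but may say little about its size.

How large is the excess? The divergence is not convex in the logits, and neither is the score constraint. For injective readouts, which include all three models examined in that paper, the reachable logits need not form a convex set either. Additive approximation is also insufficient, because the excess can be arbitrarily small.

**Main result and consequences.** Theorem 1 replaces the right side of (1) by a certificate that is at least as large and has the same zero set. Rounding the certificate gives an intervention whose excess, at a nearby gain, is at most $1+\delta$ times the certified value. As $\delta\to0$, the certificate converges to the exact excess. There is no assumption on rank, convexity, unused budget, or the smallest token probability. Theorem 2 gives a cheaper certificate whose loss factor is free of the vocabulary size and width. It can exceed (1) by a factor exponential in the logit range.

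**Limits on further improvement.** Theorem 4 shows that three features of these results cannot be improved under standard complexity assumptions: the leading exponent in Theorem 2, the power of $M$ in Theorem 1, and the presence of a gain error.

**Relation to prior work.** The model, benchmark, and attainment criterion are due to Anonymous (2027). That paper has matching upper bounds in local regimes and in a solvable example, but no general converse to (1). Park et al. (2026) minimize the opposite KL orientation on a probe hyperplane. Wang et al. (2026) and Entesari et al. (2026) steer using local Fisher approximations. We know of no earlier global relative approximation of the score-constrained excess.

Several tools come from elsewhere. Comparisons of KL with weighted squared log-ratios appear in Barron & Sheu (1991) and Bach (2010). Our cover of the logits uses the perceptron argument of Zhang (2002). Our rounding combines the random signs of Nemirovski et al. (1999) with a scalar root step like that of Sturm & Zhang (2003). The closest algorithmic work concerns $\ell_p$ subspace approximation, where Deshpande et al. (2011) and Guruswami et al. (2016) identified a Gaussian moment as the approximation threshold. Theorems 2 and 4(a) adapt their method to KL. A quadratic exponent analogous to Theorem 4(b) is known for learning halfspaces with a margin (Diakonikolas et al., 2019).

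## 2 THE BENCHMARK AND ITS EXCESS COST

### 2.1 Activation model and minimum-KL target

Fix a readout $W\in\mathbb R^{m\times d}$ with rows $W_i$, a baseline activation $h_0$, and constants $\varepsilon>0$ and $r\ge0$. Put

$$N_\varepsilon(h)=\frac{h}{\sqrt{\|h\|^2+\varepsilon}},\qquad p_h=\operatorname{softmax}(WN_\varepsilon(h)),\qquad \mathcal D_r=\{h:\|h-h_0\|\le r\},$$

and let $p_0=p_{h_0}$. Write $\operatorname{osc}(x)=\max_ix_i-\min_ix_i$. We scale the nonconstant score $f\in\mathbb R^m$ so that $\operatorname{osc}(f)=1$. The gain of $h$ is $\Delta(h)=\mathbb E_{p_h}f-\mathbb E_{p_0}f$.

Let $\mathcal I(\Delta)$ be the minimum of $D_{\rm KL}(p\|p_0)$ over all laws with gain at least $\Delta$. Let $\mathcal K_r(\Delta)$ be the same minimum over $\{p_h:h\in\mathcal D_r\}$. An empty minimum is $+\infty$. The *excess KL* is $\mathcal E(\Delta)=\mathcal K_r(\Delta)-\mathcal I(\Delta)$.

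Fix an interior gain $0<\Delta<\max_if_i-\mathbb E_{p_0}f$. The unrestricted minimizer is $q\propto p_0e^{\lambda f}$, where $\lambda>0$ makes the gain equal to $\Delta$ (Csiszár, 1975). Averaging $\log(p/p_0)=\log(p/q)+\log(q/p_0)$ under any law $p$ gives

$$D_{\rm KL}(p\|p_0)=\mathcal I(\Delta)+D_{\rm KL}(p\|q)+\lambda(\mathbb E_pf-\mathbb E_{p_0}f-\Delta). \tag{2}$$

Set

$$u(h)=\log(p_h/q),\qquad D(h)=D_{\rm KL}(p_h\|q),\qquad \bar f=f-\mathbb E_qf,\qquad V=\operatorname{Var}_q(f).$$

Identity (2) implies $\mathcal I(\Delta')\ge\mathcal I(\Delta)+\lambda(\Delta'-\Delta)$. Hence, for $h\in\mathcal D_r$ and $\Delta'\le\Delta(h)$,

$$\mathcal E(\Delta')\le D_{\rm KL}(p_h\|p_0)-\mathcal I(\Delta')\le D(h)+\lambda(\Delta(h)-\Delta'). \tag{3}$$

### 2.2 The known criterion and the logit scale

Let $P=I-\mathbf 1\mathbf 1^\top/m$, $A=PW$, and $t_\lambda=P\log q$. Anonymous (2027, Theorem 1) shows that $\mathcal E(\Delta)=0$ exactly when $Pf\in\operatorname{range}(A)$, $\|A^\dagger t_\lambda\|<1$, and the nearest activation realizing $q$ lies in $\mathcal D_r$. The quantities in (1) are

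$$d_\lambda=\min_{h\in\mathcal D_r}\|Pu(h)\|,\qquad c_\lambda=\frac1{2m}\exp\Big[-\max\Big\{D_W\max_{h\in\mathcal D_r}\|N_\varepsilon(h)\|,\ \operatorname{osc}(t_\lambda)\Big\}\Big],$$

where $D_W=\max_{i,j}\|W_i-W_j\|$. Every coordinate of $q$, and of each reachable law, is at least $2c_\lambda$.

We measure the scale of logit *changes* by

$$M=D_W\max_{h\in\mathcal D_r}\|N_\varepsilon(h)-N_\varepsilon(h_0)\|,\qquad L_0=M+\lambda.$$

The log-ratio of two probability vectors has a nonnegative entry and a nonpositive entry. Therefore $\|u(h)\|_\infty\le\operatorname{osc}(u(h))\le L_0$ on $\mathcal D_r$.

## 3 HOW FAR IS STEERING FROM THE BENCHMARK?

### 3.1 A lower bound with a matching intervention

**Theorem 1** (Excess KL to relative accuracy)**.** *Let $0<\delta<1$. For every readout, budget, and interior gain, the certificate $\mathcal B_\delta\in[0,\infty]$ of Section 3.2 has the following properties.*

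*(a) It satisfies*

$$c_\lambda d_\lambda^2\le\mathcal B_\delta\le\mathcal E(\Delta).$$

*(b) If $\mathcal B_\delta<\infty$, there are $h\in\mathcal D_r$ and $\Delta'\le\Delta(h)$ with*

$$\mathcal E(\Delta')\le D_{\rm KL}(p_h\|p_0)-\mathcal I(\Delta')\le(1+\delta)\mathcal B_\delta,\qquad |\Delta'-\Delta|\le\delta\sqrt{\mathcal B_\delta(V+\mathcal B_\delta)}.$$

*(c) $\mathcal B_\delta\to\mathcal E(\Delta)$ as $\delta\to0$, including when $\mathcal E(\Delta)=\infty$.*

*The certificate is the least value of $m^{O(M^2/\delta^4)}$ semidefinite programs, each depending on three scalar parameters. The implied constant is absolute.*

By (a) and compactness, $\mathcal B_\delta=0$ exactly when $q$ is reachable, that is, when the three attainment conditions hold. Both errors in (b) shrink with the certificate, so the theorem remains informative for arbitrarily small excess.

If $\sqrt{\mathcal E}$ is $\Lambda$-Lipschitz on the interval of gains allowed in (b), the bound is two-sided at the original gain:

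$$\mathcal B_\delta\le\mathcal E(\Delta)\le\big(1+\delta+\delta\Lambda\sqrt{V+\mathcal B_\delta}\big)^2\mathcal B_\delta.$$

Appendix A proves the theorem.

### 3.2 Computing the certificate

**The activation image.** Let $\hat h=h_0/\|h_0\|$, or any unit vector if $h_0=0$. Orthogonal maps fixing $\hat h$ preserve $N_\varepsilon(\mathcal D_r)$. This image is therefore a union of spheres,

$$N_\varepsilon(\mathcal D_r)=\bigcup_{(\alpha,\rho)\in\Omega}\{\alpha\hat h+y:\ y\perp\hat h,\ \|y\|=\rho\}, \tag{4}$$

where $\Omega$ is the compact set of pairs that occur. Membership in $\Omega$ is checked using $N_\varepsilon^{-1}(z)=\sqrt\varepsilon\,z/\sqrt{1-\|z\|^2}$. On one sphere, we add a free logit offset $\kappa$ and work with the affine map

$$u(y,\kappa)=W(\alpha\hat h+y)-\log q+\kappa\mathbf 1.$$

**Frozen coefficients.** Define

$$\omega(x)=\int_0^1se^{sx}\,ds,\qquad \chi(x)=\int_0^1e^{sx}\,ds,\qquad \phi(x)=x^2\omega(x)=xe^x-e^x+1.$$

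At $u=u(h)$ we have $D(h)=\sum_iq_i\omega(u_i)u_i^2$ and $\Delta(h)-\Delta=\sum_iq_i\bar f_i\chi(u_i)u_i$. We freeze the positive factors $\omega$ and $\chi$ at a nearby *center* $v$ satisfying $\sum_iq_ie^{v_i}=1$. The powers of $u_i$ stay exact, which makes the errors relative. Put

$$Q(u)=\sum_iq_i\omega(v_i)u_i^2,\qquad \ell(u)=\sum_iq_i\bar f_i\chi(v_i)u_i,\qquad \sigma^2=\sum_iq_i\bar f_i^2\frac{\chi(v_i)^2}{\omega(v_i)}.$$

For a radius $\eta>0$, let $w_i=\max\{q_i\omega(v_i-\eta),c_\lambda\}$.

**The program.** A *moment functional* $\widetilde{\mathbb E}$ evaluates polynomials of degree at most two in $(y,\kappa)\in\hat h^\perp\times\mathbb R$. It is specified by a positive semidefinite moment matrix for $(1,y,\kappa)$, of order $d+1$, with $\widetilde{\mathbb E}1=1$. Given $(\alpha,\rho)\in\Omega$ and an overshoot $\nu\in[0,1]$, solve

$$\begin{aligned}\text{minimize}\quad&\lambda\nu+\sum_iw_i\,\widetilde{\mathbb E}u_i^2\\ \text{subject to}\quad&\widetilde{\mathbb E}\|y\|^2=\rho^2,\qquad \widetilde{\mathbb E}(u_i-v_i)^2\le\eta^2\quad(1\le i\le m),\\ &\widetilde{\mathbb E}(\ell(u)-\nu)^2\le8\eta^2\sigma^2\,\widetilde{\mathbb E}Q(u).\end{aligned} \tag{5}$$

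All expressions are affine in the moment matrix. We call the last line the *gain constraint*.

**The centers.** Let $k=\lfloor M^2/\eta^2\rfloor$. The set $\mathcal V_\eta$ consists of the vectors $\log(\operatorname{softmax}(Wz')/q)$ with

$$z'=N_\varepsilon(h_0)+\sum_{l=1}^k\frac{\eta}{D_W^2}(W_{i_l}-W_{j_l}), \tag{6}$$

over all choices of indices. Thus $|\mathcal V_\eta|\le m^{2k}$.

Take $\eta=(\delta/C_*)^2$ for a sufficiently large absolute constant $C_*$. We define $\mathcal B_\delta$ as the minimum of (5) over $v\in\mathcal V_\eta$ and $(\alpha,\rho,\nu)$. The jointly feasible parameters and moments form a compact set, so a finite minimum is attained.

## 4 A CERTIFICATE WITH ONE CENTER

### 4.1 A vocabulary-free loss factor

The cover $\mathcal V_\eta$ is large when the budget permits large logit changes. A good intervention may nevertheless stay close to the target on every token. For $L>0$, define $\mathcal E_L(\Delta)$ like $\mathcal E(\Delta)$, but using only interventions with $\|u(h)\|_\infty\le L$. Then $\mathcal E_L(\Delta)=\mathcal E(\Delta)$ whenever one optimizer obeys this restriction, and always when $L\ge L_0$.

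Let $\mathcal S_L$ be the minimum of (5) over $(\alpha,\rho)\in\Omega$, with $v=0$, $\eta=L$, $\nu=0$, and the gain constraint removed.

**Theorem 2** (One-center certificate)**.** *For every readout and $L>0$,*

$$\max\Big\{c_\lambda d_\lambda^2,\ \frac{\min_{h\in\mathcal D_r}\operatorname{Var}_q(u(h))}{L^2+2L+2}\Big\}\le\mathcal S_L\le\mathcal E_L(\Delta). \tag{7}$$

*If $\mathcal S_L<\infty$, some $h\in\mathcal D_r$ satisfies*

$$1-e^{-D(h)}\le\Gamma\mathcal S_L,\qquad \Gamma=14(1+L)^4\exp\big(\min\{L^2/2,\ L_0\}\big). \tag{8}$$

When $\Gamma\mathcal S_L\le1/2$, (8) gives $D(h)\le2\Gamma\mathcal S_L$. By (3) and Pinsker's inequality, the gain $\Delta'=\Delta(h)$ then satisfies

$$\mathcal E(\Delta')\le2\Gamma\mathcal S_L,\qquad |\Delta'-\Delta|\le\sqrt{\Gamma\mathcal S_L}.$$

Appendix B contains the proof.

### 4.2 The range obstruction

Up to a constant, $u(h)$ equals $W(N_\varepsilon(h)-N_\varepsilon(h_0))-\lambda f$. Thus (7) gives

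$$\mathcal E_L(\Delta)\ge\mathcal S_L\ge\frac{\lambda^2}{L^2+2L+2}\min_{z\in\mathbb R^d}\operatorname{Var}_q(f-Wz). \tag{9}$$

The residual in (9) weights each token by its target probability. Rare tokens no longer reduce the constant in front of it.

For example, take $m\ge4$, $K\ge2\log m$, $\varepsilon=3$, $h_0=(0,1)$, and $r=1/K$. Let $W$ have rows $(K,0)$, $(-K,0)$, $(0,0)$, and $m-3$ copies of $(0,-K)$. Let $f$ indicate the first token. Small gains are feasible, since increasing $h_1$ raises the score.

For $\lambda\le1$ we have $M\le2/\sqrt3$ and $L_0\le3$. Each of the first three tokens has target probability at least $1/6$. The squared distance from $(1,0,0)$ to the span of $(1,-1,0)$ and $(1,1,1)$ is also $1/6$. On the other hand, $d_\lambda\le\lambda$ and $\operatorname{osc}(t_\lambda)\ge K/2$. Therefore

$$\mathcal E(\Delta)\ge\mathcal S_3\ge\frac{\lambda^2}{612},\qquad\text{whereas}\qquad c_\lambda d_\lambda^2\le\frac{\lambda^2e^{-K/2}}{2m}.$$

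## 5 THE COST OF CERTIFICATION

### 5.1 Finite search

The scalar parameters can be restricted to a grid. We count semidefinite programs and treat each as solved exactly.

**Corollary 3** (Grid search)**.** *Let $0<\xi<1$. A search over $m^{O(M^2/\delta^4)}\operatorname{poly}(D_W,\lambda,1/\delta,1/\xi)$ semidefinite programs gives a value at most $\mathcal E(\Delta)+\xi$. This value satisfies Theorem 1(b), with $\xi$ added to the gain error.*

*Likewise, $\operatorname{poly}(D_W,\lambda,1/\xi)$ programs give a value at most $\mathcal E_L(\Delta)+\xi$ that satisfies (8) with $L+\xi$ in place of $L$.*

### 5.2 Matching hardness

We use a decision problem that already tolerates a gain error. An input to $\mathrm{Gap}(L,G)$ is a rational steering instance and a number $a>0$ with $Ga\le1/2$. The task is to distinguish two cases.

- **YES:** $\mathcal E_L(\Delta)\le a$.
- **NO:** $\mathcal E(\Delta')>Ga$ whenever $|\Delta'-\Delta|\le\sqrt{Ga}$.

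Comparing $\mathcal S_L$ with $a$ solves this problem for $G=2\Gamma$. Comparing $\mathcal B_\delta$ with $a$ solves it for $G=1+\delta$.

**Theorem 4** (Limits of efficient certificates)**.** *The following statements hold even for injective centered readouts and event-indicator scores.*

*(a) For every sufficiently large constant $L$, $\mathrm{Gap}(L,e^{L^2/2-5L})$ is NP-hard.*

*(b) Assume the Exponential Time Hypothesis. For every constant $G>1$ there is a constant $L$ such that, for every $0<\vartheta<1$, $\mathrm{Gap}(L,G)$ cannot be solved in time $(\text{input size})^{O(1+M^{2-\vartheta})}$.*

*(c) Deciding whether $\mathcal E(\Delta)$ is finite is NP-hard, even when $L_0\le1$.*

In (a) and (b), the hard instances have constant $a$ and $\lambda$ and polynomially bounded $D_W$, so Corollary 3 applies to them. The best factor achievable as a function of $L$ alone therefore has logarithm $L^2/2+O(L)$. Part (c) shows that no polynomial-time method approximates the excess at the exact gain within any finite factor, unless P = NP. Appendix C gives the reductions.

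## 6 EXTENSIONS AND SCOPE

**Other normalized readouts.** Theorems 1 and 2 use the geometry only through (4) and the affine dependence of logits on the normalized state. With $c_\lambda$ replaced by zero, their proofs also cover output biases and any compact intervention set that contains $h_0$ and is invariant under orthogonal maps fixing $\hat h$. They cover LayerNorm as well, since centering sends the budget ball to a ball in the zero-mean subspace.

**Limitations.** The results concern one context and the final readout, and we report no experiments. Theorem 1 is expensive when $M$ is large. Theorem 4(a) treats $L$ as a bound on the competing intervention; we do not claim that the alternative factor $e^{L_0}$ in (8) is optimal. Parts (a) and (b) make no claim about readouts with a nullspace.

## 7 CONCLUSION

The attainment criterion decides whether steering incurs excess KL. The certificates above measure that excess for every readout rank, and their solutions round to interventions of comparable cost. Relative accuracy $1+\delta$ is available with an exponent quadratic in the permitted logit change, and this power cannot be lowered under the Exponential Time Hypothesis.

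## A ROUNDING AND RELATIVE APPROXIMATION

In Appendices A and B, $C$ denotes an absolute constant that may change between occurrences.

### A.1 Offsets and frozen coefficients

Let $u$ differ from $u(h)$ by a multiple of $\mathbf 1$. Put $S=\sum_iq_ie^{u_i}$ and $\Phi(u)=\sum_iq_i\phi(u_i)$. Substituting $q_ie^{u_i}=Sp_h(i)$ gives

$$\Phi(u)=SD(h)+\phi(\log S),\qquad \sum_iq_i\bar f_i(e^{u_i}-1)=S(\Delta(h)-\Delta). \tag{10}$$

The first expression is smallest at $S=e^{-D(h)}$. Hence

$$\min_\kappa\Phi(u+\kappa\mathbf 1)=1-e^{-D(h)}. \tag{11}$$

This calculation applies to any pair of positive laws.

For a center $v$, let $\epsilon_i=e^{|u_i-v_i|}-1$ and $R(u)=\sum_iq_i\omega(v_i)\epsilon_i^2u_i^2$. The integral formulas give $|\omega(u_i)-\omega(v_i)|\le\epsilon_i\omega(v_i)$. The same bound holds for $\chi$ and for the exponential function. Cauchy–Schwarz then yields

$$\begin{aligned}|\Phi-Q|&\le\sqrt{QR},&\qquad |S(\Delta(h)-\Delta)-\ell|&\le\sigma\sqrt R,\\ |\ell|&\le\sigma\sqrt Q,& (S-1)^2&\le\sum_iq_ie^{v_i}\epsilon_i^2.\end{aligned} \tag{12}$$

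### A.2 Covering and rounding

**Lemma 5.** *For each $h\in\mathcal D_r$, some $v\in\mathcal V_\eta$ satisfies $\|u(h)-v\|_\infty\le\eta$.*

*Proof.* The case $D_W=0$ is immediate. Otherwise let $z=N_\varepsilon(h)$ and start at $z'=N_\varepsilon(h_0)$. While some pair satisfies $\langle W_i-W_j,z-z'\rangle>\eta$, add $\eta(W_i-W_j)/D_W^2$ to $z'$. Each step lowers $\|z-z'\|^2$ by more than $\eta^2/D_W^2$, and its initial value is at most $M^2/D_W^2$. Thus there are at most $k$ steps.

Padding with terms $i_l=j_l$ puts the final point in the form (6). For the corresponding center, $u(h)-v$ is a log-ratio of probability vectors with oscillation at most $\eta$. □

**Lemma 6.** *Suppose $\widetilde{\mathbb E}\|y\|^2=\rho^2$. There is a finitely supported random point $(y,\kappa)=(\bar y,\bar\kappa)+\tau X$ with the first and second moments prescribed by $\widetilde{\mathbb E}$, such that $\|y\|=\rho$ always. Here $X$ is a sum of fixed vectors with independent uniform signs. Given the signs, $\tau$ has mean zero and second moment one, and one of its two possible values lies in $[-1,1]$.*

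*Proof.* Let $(\bar y,\bar\kappa)$ and $\Sigma\succeq0$ be the prescribed mean and covariance. Let $\Pi$ project onto the $y$-coordinates. Choose an orthonormal eigenbasis $(o_j)$ of $\Sigma^{1/2}\Pi\Sigma^{1/2}$, and set $X=\sum_j\pm\Sigma^{1/2}o_j$. Then $\mathbb EXX^\top=\Sigma$. The vectors $\Pi\Sigma^{1/2}o_j$ are orthogonal, so every choice of signs gives

$$\|\Pi X\|^2=s:=\operatorname{tr}(\Pi\Sigma)=\rho^2-\|\bar y\|^2.$$

If $s=0$, let $\tau$ be another independent sign. Otherwise $\|\bar y+\tau\Pi X\|=\rho$ is equivalent to

$$\tau^2+2s^{-1}\langle\bar y,\Pi X\rangle\tau-1=0.$$

The two roots have product $-1$, so one lies in $[-1,1]$. Give $\tau$ the mean-zero law on these roots. Averaging the equation shows that its second moment is one. Consequently $\tau X$ has mean zero and covariance $\Sigma$. □

By (4), every outcome determines an activation $h=N_\varepsilon^{-1}(\alpha\hat h+y)\in\mathcal D_r$, and $u-u(h)$ is a multiple of $\mathbf 1$. We write $u_i=\bar u_i+\tau g_i$, where $g_i$ is a scalar sum with random signs and variance $s_i$. Thus

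$$\widetilde{\mathbb E}u_i^2=\bar u_i^2+s_i,\qquad \widetilde{\mathbb E}(u_i-v_i)^2=(\bar u_i-v_i)^2+s_i. \tag{13}$$

Expanding powers shows that each even moment of $g_i$ is at most that of a centered Gaussian with variance $s_i$.

### A.3 Proof of Theorem 1

**Part (a).** Let $h\in\mathcal D_r$ have gain at least $\Delta$, and set $\nu=\Delta(h)-\Delta$. Choose $v$ by Lemma 5. On the sphere containing $N_\varepsilon(h)$, let $\widetilde{\mathbb E}$ be evaluation at the point representing $h$, with the offset that gives $u=u(h)$.

The first two constraints of (5) hold. Since $\eta\le1$, we have $\epsilon_i\le2\eta$ and $R\le4\eta^2Q$. As $S=1$, the gain constraint follows from (12).

The function $\omega$ is increasing, and

$$q_i\omega(u_i)=\int_0^1s\,q_i^{1-s}p_h(i)^s\,ds\ge c_\lambda.$$

Thus $w_i\le q_i\omega(u_i)$, and the objective is at most $D(h)+\lambda\nu$. Minimizing over $h$ and using (2) proves $\mathcal B_\delta\le\mathcal E(\Delta)$.

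Conversely, round any feasible functional by Lemma 6. Every outcome has $\|u\|\ge\|Pu\|\ge d_\lambda$. Since $w_i\ge c_\lambda$, the objective is at least $c_\lambda d_\lambda^2$.

**Part (b).** Write $\beta=\delta/C_*$, so that $\eta=\beta^2$. Round an optimal solution and put $\bar Q=\widetilde{\mathbb E}Q$. Because $w_i\ge e^{-\eta}q_i\omega(v_i)$,

$$\bar Q\le e^\eta(\mathcal B_\delta-\lambda\nu). \tag{14}$$

*Expected errors.* By (13), $|\bar u_i-v_i|\le\eta$ and $s_i\le\eta^2$. The event $\mathcal G=\{\tau^2\le1/\beta\}$ has probability at least $1-\beta$. On this event,

$$\epsilon_i\le\hat\epsilon_i:=e^{x_i}-1,\qquad x_i=\beta^{3/2}(1+|g_i|/\eta).$$

The inequality $e^x-1\le xe^x$ and the Gaussian moment comparison give $\mathbb E\hat\epsilon_i^4\le C\beta^6$. The variable $\hat\epsilon_i$ depends only on the signs. Averaging first over $\tau$ and then using Cauchy–Schwarz gives

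$$\mathbb E[\hat\epsilon_i^2u_i^2]=\mathbb E[\hat\epsilon_i^2(\bar u_i^2+g_i^2)]\le C\beta^3(\bar u_i^2+s_i).$$

Together with (12) and the gain constraint, this yields

$$\mathbb E[R\mathbf 1_{\mathcal G}]\le C\beta^3\bar Q,\qquad \mathbb E[(S-1)^2\mathbf 1_{\mathcal G}]\le C\beta^3,\qquad \mathbb E(\ell-\nu)^2\le8\beta^4\sigma^2\bar Q.$$

*A good outcome.* By Markov's inequality, there is an absolute $C_1$ such that, with probability at least $1-C_1\beta$,

$$R\le\beta^2\bar Q,\qquad |S-1|\le\beta,\qquad |\ell-\nu|\le\beta\sigma\sqrt{\bar Q}. \tag{15}$$

Markov's inequality also gives $Q\le\bar Q/(1-(C_1+1)\beta)$ with probability at least $(C_1+1)\beta$. These statements remain valid when $\bar Q=0$, since a nonnegative variable with mean zero vanishes almost surely. All four inequalities therefore hold together with probability at least $\beta$. Fix such an outcome and its activation $h$.

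*Cost.* Equations (10), (12), and (15) give

$$D(h)\le\Phi/S\le(Q+\sqrt{QR})/S\le(1+C\beta)\bar Q.$$

Set $\Delta'=\Delta(h)-\nu$. By (3) and (14),

$$D_{\rm KL}(p_h\|p_0)-\mathcal I(\Delta')\le D(h)+\lambda\nu\le(1+C\beta)\mathcal B_\delta.$$

*Gain.* We have $\nu\le|\ell|+\beta\sigma\sqrt{\bar Q}\le C\sigma\sqrt{\bar Q}$, and

$$S(\Delta'-\Delta)=\big[S(\Delta(h)-\Delta)-\ell\big]+(\ell-\nu)+(1-S)\nu.$$

Hence $|\Delta'-\Delta|\le C\beta\sigma\sqrt{\bar Q}$.

It remains to bound $\sigma$. The continuous function $\chi(x)^2/\omega(x)$ tends to $1$ as $x\to-\infty$ and is $o(\phi(x))$ as $x\to+\infty$. It is therefore at most $C(1+\phi(x))$. Its logarithm is 3-Lipschitz, by the integral formulas. Using $|\bar u_i-v_i|\le\eta\le1$ and $|\bar f_i|\le1$, we obtain

$$\sigma^2\le C\big(V+\Phi(\bar u)\big)\le C\big(V+e^\eta Q(\bar u)\big)\le C(V+\bar Q).$$

By (14), $|\Delta'-\Delta|\le C\beta\sqrt{\mathcal B_\delta(V+\mathcal B_\delta)}$. A sufficiently large $C_*$ proves (b).

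**Part (c).** Suppose $\mathcal B_\delta\to B<\infty$ along a sequence $\delta\to0$. The gains $\Delta'$ from (b) tend to $\Delta$, and the activations have a limit point $h\in\mathcal D_r$. The convex function $\mathcal I$ is continuous at the interior point $\Delta$. Thus $\Delta(h)\ge\Delta$ and $D_{\rm KL}(p_h\|p_0)\le\mathcal I(\Delta)+B$, so $\mathcal E(\Delta)\le B$. With (a), this proves (c).

The number of programs follows from $|\mathcal V_\eta|\le m^{2M^2/\eta^2}$. □

## B ONE CENTER AND FINITE SEARCH

### B.1 Proof of Theorem 2

The argument for Theorem 1(a), without the gain constraint, gives $c_\lambda d_\lambda^2\le\mathcal S_L\le\mathcal E_L(\Delta)$. Since $e^L\ge1+L+L^2/2$,

$$\omega(-L)=\frac{1-(1+L)e^{-L}}{L^2}\ge\frac1{L^2+2L+2}.$$

Assume $\mathcal S_L<\infty$ and round an optimal solution. Then

$$\mathbb E\sum_iq_iu_i^2=\sum_iq_i(\bar u_i^2+s_i)\le(L^2+2L+2)\mathcal S_L. \tag{16}$$

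Each outcome has $\sum_iq_iu_i^2\ge\operatorname{Var}_q(u(h))$, which completes (7).

For the factor $e^{L_0}$, choose an outcome for which $\sum_iq_iu_i^2$ is at most its mean. Subtract the $q$-mean from $u$. This cannot increase the sum, and it leaves $\|u\|_\infty\le L_0$. Since $\omega(L_0)\le e^{L_0}/2$, equations (11) and (16) give $1-e^{-D(h)}\le(1+L)^2e^{L_0}\mathcal S_L$.

For the factor $e^{L^2/2}$, keep the random signs but always choose a value of $\tau$ in $[-1,1]$. The resulting activation still lies in $\mathcal D_r$. Put $\psi(x)=x^2\cosh x$. We have

$$\phi(x)\le\phi(x)+\phi(-x)=2x^2\int_0^1s\cosh(sx)\,ds\le\psi(x).$$

Since $\psi$ is convex and nonnegative, $\phi(u_i)\le\psi(\bar u_i+g_i)+\psi(\bar u_i-g_i)$.

The series of $\psi$ contains only even powers, with nonnegative coefficients. The Gaussian moment comparison therefore gives $\mathbb E\phi(u_i)\le2\mathbb E\psi(Z_i)$ for $Z_i\sim\mathcal N(\bar u_i,s_i)$. Direct integration yields

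$$2\mathbb E\psi(Z_i)=\sum_\pm e^{\pm\bar u_i+s_i/2}\big[(\bar u_i\pm s_i)^2+s_i\big].$$

The constraints give $\bar u_i^2+s_i\le L^2$, so each exponent is at most $(1+L^2)/2$. Also $(\bar u_i\pm s_i)^2\le(1+s_i)(\bar u_i^2+s_i)$ by Cauchy–Schwarz. Thus

$$\mathbb E\phi(u_i)\le2(2+L^2)e^{(1+L^2)/2}(\bar u_i^2+s_i).$$

Summing and applying (16) gives $\mathbb E\Phi\le8\sqrt e\,(1+L)^4e^{L^2/2}\mathcal S_L$. Some outcome meets this bound. Since $8\sqrt e<14$, (11) proves (8). □

### B.2 Proof of Corollary 3

Choose a mesh $0<\zeta<1$. Replace $\Omega$ by a $\zeta/(1+D_W)$-net contained in it, and restrict $\nu$ to multiples of $\zeta$. Add $8\zeta^2$ to the right side of the gain constraint. Each center now requires $O((1+D_W)^2\zeta^{-3})$ programs.

Let $h$ be score-feasible. Move its pair $(\alpha,\rho)$ to the net, keeping the direction of $y$. This gives $h'\in\mathcal D_r$ whose logits differ from those of $h$ by a vector of oscillation at most $\zeta$. Along the logit segment, the derivative of the gain is the covariance of this vector with $f$. The derivative of KL to $q$ is its covariance with the current log-ratio. Hence

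$$|\Delta(h')-\Delta(h)|\le\zeta,\qquad |D(h')-D(h)|\le\zeta L_0.$$

Round $\Delta(h)-\Delta$ down to a grid value $\nu$, and choose a center for $h'$. At $u(h')$, (12) gives $|\ell-\nu|\le2\eta\sigma\sqrt Q+2\zeta$. The modified constraint holds, so the grid value is at most $\mathcal E(\Delta)+\zeta L_0$.

In the rounding proof, the last inequality of (15) acquires an additive term $\zeta/\beta$. The cost estimate is unchanged, and the gain error grows by at most $C\zeta/\beta$. Take $\zeta=\beta\xi/(C(1+L_0))$, and note that $L_0\le2D_W+\lambda$.

For one center, use the same construction with $\zeta=\xi/(1+L_0)$ and radius $L+\xi$. It applies because $\|u(h')-u(h)\|_\infty\le\zeta$. □

## C HARDNESS REDUCTIONS

### C.1 From a subspace to a steering instance

Let $J$ be a finite set and $\mathcal H\subseteq(\mathbb R^n)^J$ a rational subspace. For $F=(F_j)_{j\in J}$, write

$$\|F\|_{\rm av}^2=\operatorname*{avg}_j\|F_j\|^2,\qquad T(F)=\operatorname*{avg}_j\prod_{l=1}^n\cosh F_{jl}.$$

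Call $F$ a *labeling* if each $F_j$ is a standard basis vector up to sign. We may assume $\mathcal H\ne\{0\}$, since the reductions can reject the zero subspace directly.

**Lemma 7.** *Fix constants $n$, $L\ge4$, and $T_0>4$, and let $G=(T_0-4)/(8Le^L)$. From $\mathcal H$ one can construct in polynomial time an input to $\mathrm{Gap}(L,G)$ with an injective centered readout, an indicator score, constant $a$ and $\lambda$, and $M\le2D_W=O(\sqrt{|J|})$. It is a YES instance if $\mathcal H$ contains a labeling. It is a NO instance if $T(F)\ge T_0$ for every $F\in\mathcal H$ with $\|F\|_{\rm av}=L-3$.*

*Proof.* We use small rational constants $\varepsilon$ and $\mu$, depending only on $L$ and $T_0$, with $1/\mu$ an integer. Write normalized states as $z=(z_1,y)\in\mathbb R\times\mathbb R^{\dim\mathcal H}$. Take $h_0=(1,0)$ and $r=4/5$. Let $F=Uy$, where $U$ is a linear bijection onto $\mathcal H$ chosen below.

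Tokens are pairs $(Y,\iota)$ with $Y\in\{0,1\}$, and the score is $Y$. The index $\iota$ is either a *test index* $(j,x)\in J\times\{\pm1\}^n$ or an *idle index*. Include enough idle indices that test indices form a fraction $\mu$ of the total. The logit is $-z_1Y+\langle F_j,x\rangle$ at a test index and $-z_1Y$ at an idle index. Constant logits force $z=0$, so the centered readout is injective.

Under every $p_h$, the variables $Y$ and $\iota$ are independent. Under every minimum-KL target, they are independent and $\iota$ is uniform. Choose a rational $\Delta$ for which the target log-odds $\theta$ of $Y$ lie in $[-0.8,-0.7]$. Put $\rho^2=(1+\varepsilon)^{-1}-\theta^2\ge0.3$. Gram–Schmidt orthogonalization followed by rational rescaling gives a rational $U$ with

$$L-2\le\|Uy\|_{\rm av}\le L-1\qquad\text{whenever }\|y\|=\rho.$$

The rows of the readout then have norm $O(\sqrt{|J|})$. Set $a=2\mu Le^L$, so that $Ga=\mu(T_0-4)/4$.

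Let $D'$ be the KL divergence of the $\iota$-marginal from the uniform law. By (11),

$$1-e^{-D'}=\min_\kappa\Big\{(1-\mu)\phi(\kappa)+\mu\operatorname*{avg}_{j,x}\phi(\kappa+\langle F_j,x\rangle)\Big\}. \tag{17}$$

*YES case.* Choose $y$ of norm $\rho$ so that $Uy$ is a multiple of a labeling, and let $z_1=-\theta$. The activation $h=\sqrt{1+\varepsilon}\,z$ is a unit vector with first coordinate at least $0.7$. Thus $\|h-h_0\|^2\le0.6<r^2$, and its gain is exactly $\Delta$.

All values $\langle F_j,x\rangle$ have magnitude at most $L-1$. For $\mu\le e^{-L}$, the log-normalizer of the $\iota$-marginal relative to the uniform law lies in $[0,1]$. Hence $\|u(h)\|_\infty\le L$. Taking $\kappa=0$ in (17) gives $1-e^{-D'}\le\mu Le^L$. For small $\mu$, it follows that $\mathcal E_L(\Delta)\le D'\le a$.

*NO case.* Suppose $\mathcal E(\Delta')\le Ga$ for some $|\Delta'-\Delta|\le\sqrt{Ga}$, and let $h$ be an optimizer at $\Delta'$. For small $\mu$, this gain is interior. By (2), the divergence of $p_h$ from the target for $\Delta'$ is at most $Ga$. That divergence is the sum of $D'$ and a Bernoulli divergence for $Y$.

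As $\mu\to0$, we therefore have $-z_1\to\theta$. The minimizing $\kappa$ in (17) tends to zero, because $\phi$ is bounded away from zero outside every neighborhood of zero. Both limits are uniform in $\mathcal H$.

Every feasible activation has $\|h\|\ge1/5$, so $\|z\|^2\ge1-25\varepsilon$. It follows that $\|y\|^2\ge\rho^2-25\varepsilon-o(1)$. For sufficiently small $\varepsilon$ and $\mu$, we obtain $\|F\|_{\rm av}\ge L-3$ and $e^\kappa\ge1/2$. Since $T$ increases under dilation, $T(F)\ge T_0$.

Finally, $\phi(x)\ge e^x-2$ for all $x$. Equation (17) gives $D'\ge\mu(T_0/2-2)=2Ga$, a contradiction. □

### C.2 Proof of Theorem 4(a)

We use Smooth Label Cover (Guruswami et al., 2016), as stated in Briët et al. (2015, Theorem 2.1 of the arXiv version). An instance is a regular graph on a vertex set $J$, with a map $\pi_{ej}:[n]\to[n']$ for each edge $e$ and endpoint $j$. An assignment of labels satisfies an edge if the two projected labels agree.

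For all $\zeta_1,\zeta_2>0$, there are constants $n,n'$ and $t=t(\zeta_1)$ for which it is NP-hard to distinguish satisfiable instances from those in which every assignment satisfies less than a $\zeta_1$ fraction of edges. The hard instances have three properties:

- Every fiber of every $\pi_{ej}$ has size at most $t$.
- At each vertex, two fixed distinct labels collide on at most a $\zeta_2$ fraction of incident edges.
- A vertex set of density $\gamma$ spans at least a $\gamma^2/2$ fraction of edges.

Let $\mathcal H$ consist of all $F$ such that, for each edge $e=jj'$ and each $b\in[n']$,

$$\sum_{l:\,\pi_{ej}(l)=b}F_{jl}=\sum_{l:\,\pi_{ej'}(l)=b}F_{j'l}.$$

A satisfying assignment gives a labeling in $\mathcal H$. The following decoding argument is from the two cited papers; we include it in the form needed here.

**Lemma 8.** *For each $0<\gamma<1$, the parameters can be chosen so that the following holds in the unsatisfiable case. For every $F\in\mathcal H$, at most a $\gamma$ fraction of vertices satisfy both $\|F_j\|\le1/\gamma$ and $\|F_j\|_\infty\ge\gamma$.*

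*Proof.* Take $\zeta_1=\gamma^{10}/64$, which determines $t$. Then choose $\zeta_2$ with $\zeta_2(16t^2/\gamma^4)^2\le\gamma^2/4$.

Suppose the set $J_0$ of such vertices has density greater than $\gamma$. Give each $j\in J_0$ a short list $\{l:|F_{jl}|\ge\gamma/2\}$ and a long list $\{l:|F_{jl}|\ge\gamma/(4t)\}$. Their sizes are at most $4/\gamma^4$ and $16t^2/\gamma^4$. By regularity and the last two properties, at least a $\gamma^2/4$ fraction of all edges lie inside $J_0$ and have no collision within either long list.

For such an edge $jj'$, choose $l$ with $|F_{jl}|\ge\gamma$. The sum over its fiber has magnitude at least $3\gamma/4$. The matching fiber at $j'$ contains at most one long-list label, and its other entries contribute at most $\gamma/4$. It must therefore contain a short-list label.

Independent uniform choices from the short lists satisfy each such edge with probability at least $\gamma^8/16$. Some assignment thus satisfies at least a $\gamma^{10}/64$ fraction of edges, a contradiction. □

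Put $K=L-3$. In the unsatisfiable case, we claim that $T(F)\ge e^{K^2/2-1}$ whenever $F\in\mathcal H$ and $\|F\|_{\rm av}=K$, provided $\gamma$ is small in terms of $K$.

We may assume $T(F)\le e^{K^2/2}$. For uniform $x\in\{\pm1\}^n$,

$$\prod_l\cosh F_{jl}=\mathbb E\cosh\langle F_j,x\rangle\ge\frac{\|F_j\|^4}{24}.$$

Hence $\operatorname{avg}_j\|F_j\|^4\le C_K:=24e^{K^2/2}$. By Lemma 8 and Markov's inequality, the vertices with $\|F_j\|_\infty\ge\gamma$ have density at most $\gamma+C_K\gamma^4$. By Cauchy–Schwarz, they contribute at most $\sqrt{C_K(\gamma+C_K\gamma^4)}$ to $\|F\|_{\rm av}^2$.

Use $\log\cosh x\ge0$ on those vertices and $\log\cosh x\ge x^2/2-x^4/12$ on the others. Jensen's inequality gives

$$\log T(F)\ge\frac12\Big(1-\frac{\gamma^2}6\Big)\Big(K^2-\sqrt{C_K(\gamma+C_K\gamma^4)}\Big)\ge\frac{K^2}2-1$$

for small $\gamma$. This proves the claim. Lemma 7 with $T_0=e^{K^2/2-1}$ now gives a gap of at least $e^{L^2/2-5L}$ for all large $L$. □

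### C.3 Proof of Theorem 4(b)

The Exponential Time Hypothesis, sparsification (Impagliazzo et al., 2001), and quasi-linear PCPs (Dinur, 2007) have the following standard consequence. There is $\gamma_0>0$ such that, for every $\vartheta'>0$, no algorithm running in time $2^{O(k^{1-\vartheta'})}$ distinguishes satisfiable 3-CNF formulas with $k$ clauses from those in which every assignment violates at least $\gamma_0k$ clauses.

Introduce a real unknown for each Boolean variable and one further unknown $x_0$. A negated literal takes the negative of its variable's value. For a clause with literal values $l_1,l_2,l_3$, introduce two private unknowns $s_1,s_2$ and require

$$l_1+l_2+l_3=x_0+s_1+s_2. \tag{18}$$

Listing these six values for every clause defines a subspace $\mathcal H\subseteq\mathbb R^{6k}$. We regard it as having $n=1$ and $|J|=6k$. A satisfying assignment gives a labeling: take $x_0=1$ and choose signs $s_1,s_2$ to match the left side, which lies in $\{-1,1,3\}$.

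In the unsatisfiable case, let $F\in\mathcal H$ have $\|F\|_{\rm av}=1$. After changing its sign, assume $x_0\ge0$. Declare a variable true when its value is positive. In a violated clause, all three literal values are nonpositive. If all six magnitudes were in $(2/3,4/3)$, the left side of (18) would be below $-2$ and the right side above $-2$. Each violated clause therefore has a coordinate with $|F_j^2-1|\ge1/3$.

Thus $\operatorname{avg}_j|F_j^2-1|\ge\gamma_0/18$. Since $F_j^2-1$ has mean zero, its positive part has mean at least $\gamma_0/36$. With $\gamma_1=\gamma_0/72$, this gives

$$\operatorname*{avg}_j(F_j^2-1-\gamma_1)_+\ge\gamma_1.$$

For $K=L-3$, the function $x\mapsto\cosh(K\sqrt x)$ is positive, increasing, and convex on $[0,\infty)$. Its tangent at $1+\gamma_1$ yields

$$T(KF)\ge T_0:=\frac{\gamma_1K\sinh(K\sqrt{1+\gamma_1})}{2\sqrt{1+\gamma_1}}.$$

The ratio $(T_0-4)/(8Le^L)$ tends to infinity with $L$. Choose a constant $L$ for which it exceeds $G$. Lemma 7 gives instances of size polynomial in $k$ with $M=O(\sqrt k)$. An algorithm with the running time in (b) would decide them in time $2^{O(k^{1-\vartheta/2}\log k)}$, a contradiction. □

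### C.4 Proof of Theorem 4(c)

Take a graph on $n$ vertices with edge set $E$, no isolated vertices, and clique number $k$. Motzkin & Straus (1965) show that the maximum of $\sum_{ij\in E}x_ix_j$ over the probability simplex is $\frac12(1-1/k)$.

Let $h_0=0$, $\varepsilon=16$, $r=3$, and $\theta=n^{-2}$. The vector $y=(5\theta/3)N_\varepsilon(h)$ ranges over the ball of radius $\theta$ in $\mathbb R^n$. For each edge $ij$, create:

- eight tokens of score one, with the four logits $\pm y_i\pm y_j$ and four zero logits;
- eight tokens of score zero, with logits $\pm y_i$ and $\pm y_j$, each repeated twice.

The centered readout is injective, and the baseline score is $1/2$. Uniformly over the ball,

$$\Delta(h)=\frac{\sum_{ij\in E}(\cosh y_i-1)(\cosh y_j-1)}{2\sum_{ij\in E}(\cosh y_i+1)(\cosh y_j+1)}=\frac{1+O(\theta^2)}{32|E|}\sum_{ij\in E}y_i^2y_j^2.$$

The largest gain is therefore $\frac{\theta^4}{64|E|}\big(1-1/k+O(n^{-4})\big)$. Given $2\le k_0\le n$, request

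$$\Delta=\frac{\theta^4}{64|E|}\Big(1-\frac1{k_0-1/2}\Big).$$

The numbers $1/k$ and $1/(k_0-1/2)$ differ by at least $1/(2n^2)$. For large $n$, the request is thus feasible exactly when $k\ge k_0$. Finally, $M=O(\theta)$ and $\lambda=O(\Delta)$, so $L_0\le1$ for large $n$. □
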